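# Maximum Likelihood is Exactly Minimax at Every Confidence Level for Well-Specified Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Tang, Fan, Ma and Jin showed that, under well-specified covariate shift, the maximum likelihood estimator (MLE) has target excess risk $O(\mathrm{Tr}(\mathcal I_T\mathcal I_S^{-1})\log(d/\delta)/n)$ with probability $1-\delta$. They paired this with a lower bound in expectation. We determine what these bounds leave open: the leading constant, the dependence on $\delta$, and the sample size required.

Let $Q(\delta)$ be the $(1-\delta)$-quantile of a chi-square variable weighted by the eigenvalues of $\mathcal I_T\mathcal I_S^{-1}$. We prove non-asymptotically that MLE attains excess risk $(1+\epsilon)Q(\delta)/(2n)$, and that no algorithm attains $(1-\epsilon)Q(\delta)/(2n)$. The lower bound covers algorithms that know both covariate distributions and predict outside the model. At fixed confidence and with dimension-free regularity constants, the dimension enters the threshold of the lower bound as $d$ and that of the upper bound as $d^2/\kappa$, where $\kappa$ is the effective rank of $\mathcal I_T\mathcal I_S^{-1}$. No algorithm can improve $d^2/\kappa$ over our class of models.

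## 1 Introduction

A predictor is often trained on one population and deployed on another. Under covariate shift the two populations differ in the law of the input $X$ but share the law of $Y$ given $X$. If this conditional law belongs to a known parametric family, the simplest strategy is to ignore the shift and maximize the source likelihood. We ask:

> *How much can any algorithm gain over MLE, at a given confidence level and a given sample size?*

The best general answer so far is due to Ge et al. (2024, Theorems 3.1 and 3.2). Let $\mathcal I_S,\mathcal I_T$ be the source and target Fisher information. They bound the excess risk of MLE by $C\,\mathrm{Tr}(\mathcal I_T\mathcal I_S^{-1})\log(d/\delta)/n$ with probability $1-2\delta$. They also show that every estimator of the parameter has worst-case expected excess risk at least $\mathrm{Tr}(\mathcal I_T\mathcal I_S^{-1})/(50n)$.

Three issues remain. First, a lower bound in expectation says nothing about what is achievable with probability $1-\delta$. Second, the constants do not match, so reweighting, shrinkage or Bayesian averaging might still save a constant fraction of the data. Third, the upper bound needs $n\gtrsim (d^3/\kappa^2)\log(d/\delta)$ even when $\mathcal I_S$ is well conditioned and the smoothness constants are of order one.

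**Our contributions.** Let $\lambda=\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathcal I_T\mathcal I_S^{-1}$, and put $\kappa=\sum_j\lambda_j/\lambda$ and $t=\log(e/\delta)$. Let $Q=Q(\delta)$ be the $(1-\delta)$-quantile of $\sum_j\lambda_jZ_j^2$, with $Z$ standard Gaussian. Then $Q\asymp \mathrm{Tr}(\mathcal I_T\mathcal I_S^{-1})+\lambda t$. In this summary, regularity constants and powers of $1/\epsilon$ are suppressed.

1. MLE has excess risk at most $(1+\epsilon)Q/(2n)$ with probability $1-\delta$ once $n\gtrsim d^2/(\kappa+t)+t+Q$ (Theorem 3.1). This improves the earlier risk bound by a factor of order $\kappa\log(d/\delta)/(\kappa+t)$, which can be as large as $d$.

2. Once $n\gtrsim d+t+Q$, every algorithm has excess risk at least $(1-\epsilon)Q/(2n)$ with probability greater than $\delta$, at some nearby parameter (Theorem 3.2). To our knowledge this is the first quantile lower bound with the exact constant for general parametric models of growing dimension. It also raises the constant $1/50$ to $1/2$.

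3. In the logistic example of Ge et al., the threshold falls from $d^4(1+r^6)\log(d/\delta)$ to $d+(1+r^2)t$, where $r$ is the size of the shift. This is optimal. In their phase retrieval example it falls from $d^8(1+r^8)\log(d/\delta)$ to $(d+t)\log^4(ed/\delta)+r^2t$ (Section 4).

4. Below the threshold, the worst-case minimax quantile has order $Q/n+\lambda d^2/n^2$, and MLE attains this order too. In particular models, however, a bias correction beats MLE there by an unbounded factor (Section 5).

**Expectations versus quantiles.** The van Trees inequality used by Ge et al. controls only a second moment. The classical way to control a whole distribution is to approximate the posterior by a Gaussian in total variation, which in general needs far more than $d$ observations. We instead compare the estimation error with a Gaussian vector one coordinate at a time. Each step needs only an upper bound on one second derivative along a short segment. This is why the lower bound holds at sample sizes linear in $d$.

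### 1.1 Related work

**Parametric covariate shift.** Shimodaira (2000) proved that MLE is asymptotically best among weighted likelihood estimators. The trace formula appears in finite samples, in expectation, in Chaudhuri et al. (2015). Our formulation and examples come from Ge et al. (2024). Lee and Ma (2025) give trace bounds, up to logarithms, for a doubly robust estimator.

**Finite-sample theory of MLE.** The closest upper bounds are those of Spokoiny (2026), for models whose stochastic part is linear in the parameter. He obtains sharp truncated second moments for any quadratic loss, under conditions that range from $n\gg d$ for full-rank losses to $n\gg d^2$ for rank one. Our Lemma A.1 is an expansion of his type, and the auxiliary metric $J$ below follows his work. His deviation bounds use $\sum\lambda_j+2(x\sum\lambda_j^2)^{1/2}+2\lambda x$ at level $e^{-x}$, which can exceed the exact quantile by a constant factor.

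The $d^2$ barrier for plug-in estimators is studied by Portnoy (1988) and Lin et al. (2024). For logistic regression with Gaussian design and no shift, see Chardon et al. (2024) and Chen and Mazumdar (2026). Moderate deviations for quadratic forms are treated by Fang et al. (2021). Our Lemma D.2 compares quantiles rather than probabilities, and it needs only $n\gtrsim t$ in any dimension.

**Lower bounds for quantiles.** Exact asymptotic bounds in fixed dimension go back to Hájek (1972), and Ermakov (2012) extended them to moderate deviations. In finite samples, exact constants are known for Gaussian linear regression (El Hanchi et al., 2024) and for smoothed one-dimensional location families (Gupta et al., 2022). Ma et al. (2024) give general tools that are tight up to constants. Our Lemma A.2 combines the coordinatewise reasoning of Assouad (1983) with a one-dimensional inequality in the spirit of Anderson (1955). The construction in Theorem 5.1 adapts lower bounds for smooth functionals by Ibragimov et al. (1987) and Koltchinskii and Zhilova (2021).

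## 2 Background and Problem Formulation

**Notations.** The letters $c,C$ denote positive absolute constants whose values may change, and $C_\epsilon$ stands for $C\epsilon^{-C}$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_{\psi_\alpha}$ for Orlicz norms. The vector $Z$ is standard Gaussian. Throughout, $\epsilon\in(0,1/8]$, $\delta\in(0,1/2]$, and
$$t=\log(e/\delta),\qquad s=\log\big(e/(\epsilon\delta)\big).$$
Thus $e^{-s}=\epsilon\delta/e$ and $t\le s\le t\log(e/\epsilon)\le t/\epsilon$.

### 2.1 Covariate shift and excess risk

Let $f_\beta(y\mid x)>0$, $\beta\in\mathbb R^d$, be conditional densities that are twice continuously differentiable in $\beta$. Put $\ell(x,y,\beta)=-\log f_\beta(y\mid x)$. Under $\mathbb P_\beta$ we observe $n$ independent pairs with $x_i\sim\mathbb P_S$ and $y_i\mid x_i\sim f_\beta$.

An *algorithm* maps the sample, possibly at random, to an arbitrary conditional density $\hat f$. It may depend on $\mathbb P_S$, on the target covariate law $\mathbb P_T$, and on $\delta$. Its excess risk is
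$$R_\beta(\hat f)=\mathbb E_{x\sim\mathbb P_T}\,\mathrm{KL}\big(f_\beta(\cdot\mid x)\,\|\,\hat f(\cdot\mid x)\big).$$
We abbreviate $R_\beta(f_{\beta'})$ to $R_\beta(\beta')$. This is the excess risk of Ge et al.

### 2.2 Maximum likelihood estimation and the Gaussian benchmark

The estimator $\beta_{\sf MLE}$ minimizes $\ell_n(\beta)=\frac1n\sum_i\ell(x_i,y_i,\beta)$. In each domain we assume the usual identities: the score is centered, and its covariance equals the expected Hessian. These matrices are $\mathcal I_S(\beta)$ and $\mathcal I_T(\beta)$.

Fix $\beta^\star$ with $\mathcal I_S:=\mathcal I_S(\beta^\star)\succ0$ and $\mathcal I_T:=\mathcal I_T(\beta^\star)\ne0$. Write $\|u\|_S^2=u^\top\mathcal I_Su$ and $\|u\|_T^2=u^\top\mathcal I_Tu$, so that $\|u\|_T\le\sqrt\lambda\|u\|_S$. With $\lambda_j$ and $\kappa$ as in the introduction, define $G\ge0$ and $Q$ by
$$G^2=\sum_j\lambda_jZ_j^2,\qquad \mathbb P(G^2>Q)=\delta .$$
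Let $Q_\beta$ be the same quantile computed at $\beta$. By Lemma D.1,
$$c\lambda(\kappa+t)\le Q\le3\lambda(\kappa+t).\tag{1}$$

## 3 Exact Minimax Quantiles under Covariate Shift

We first show that MLE attains $Q/(2n)$, and then that no algorithm does better.

### 3.1 Upper bound for MLE

**Assumption A.** There are a matrix $0\prec J\preceq\mathcal I_S$, constants $K\ge2$ and $L,L_T\ge0$, and functions $H,N$ with the following properties. We write $\|u\|_J^2=u^\top Ju$ and $p=\mathrm{Tr}(J\mathcal I_S^{-1})\le d$.

- **A.1** On the source, $\|\langle u,\nabla\ell(x,y,\beta^\star)\rangle\|_{\psi_1}\le K\|u\|_S$ for all $u$.
- **A.2** For $\nu\ge1$ and $n\ge N(\nu)$, with probability at least $1-e^{-\nu}$, for all $u$ and all $\Delta$ with $L\|\Delta\|_J\le1$,
$$\big|u^\top(\nabla^2\ell_n(\beta^\star+\Delta)-\mathcal I_S)u\big|\le\big(\sqrt{H(\nu)/n}+L\|\Delta\|_J\big)\|u\|_J^2 .$$
- **A.3** On the same event, one of the following holds. (i) Any strict local minimizer of $\ell_n$ is its unique global minimizer. (ii) Global minimizers exist, and each defines the same conditional density as some $\beta^\star+\Delta$ with $L\|\Delta\|_J\le1/2$.
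- **A.4** Whenever $L\|\Delta\|_J\le1$,
$$\sqrt{2R_{\beta^\star}(\beta^\star+\Delta)}\le\|\Delta\|_T+L_T\|\Delta\|_T^2+L\sqrt\lambda\,\|\Delta\|_J^2 .$$

To compare with Ge et al., take $J=I/\|\mathcal I_S^{-1}\|$, so that $p$ is their $\tilde\kappa$. Their Hessian and third-derivative conditions imply A.2 with $H(\nu)=\alpha_2^2(\nu+\log d)$ and $L=\alpha_3$, in their notation. They imply A.4 with $L_T=B_3\|\mathcal I_T^{-1}\|^{3/2}$ when $\mathcal I_T\succ0$. Their uniqueness condition implies A.3(i). Condition A.1 replaces their gradient concentration inequality. It follows, with $K\lesssim\alpha_1$, from the tail bounds that they use to verify that inequality.

**Theorem 3.1.** *Suppose Assumption A holds, and let $\Gamma=H(s)+L^2(p+s)$. If*
$$n\ge C\max\{\epsilon^{-11}(K\log K)^2\,t,\ N(s),\ \Gamma\},\tag{2}$$
*then with probability at least $1-\delta$ the MLE exists and*
$$\sqrt{2R_{\beta^\star}(\beta_{\sf MLE})}\le e_n+L_Te_n^2,\qquad e_n=(1+C\epsilon)\sqrt{\frac Qn}+\frac{C\sqrt{\lambda\Gamma(p+s)}}{n}.$$
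*If also $n\ge\epsilon^{-2}\max\{\Gamma(p+s)/(\kappa+t),\ L_T^2Q\}$, then on the same event*
$$R_{\beta^\star}(\beta_{\sf MLE})\le(1+C\epsilon)\frac{Q}{2n}.\tag{3}$$

We speak of the *standard scaling* when $J=\mathcal I_S$, the constants $K,L,L_T$ are $O(1)$, and $H(\nu),N(\nu)=O(d+\nu)$. In this scaling, (3) holds for
$$n\ge C_\epsilon\Big(\frac{d^2}{\kappa+t}+t+Q\Big).\tag{4}$$
Taking $\epsilon=1/8$ gives a bound for all $n\ge C(d+t)$. With probability at least $1-\delta$,
$$R_{\beta^\star}(\beta_{\sf MLE})\le C\Big(\frac Qn+\frac{\lambda d^2}{n^2}\Big),\tag{5}$$
provided the quantity in parentheses is at most one.

### 3.2 Minimax lower bound

The true parameter now ranges over a neighborhood of $\beta^\star$. The norms remain those at $\beta^\star$.

**Assumption B.** There are $L,L_T>0$ and a function $H$ such that the following hold for every $\beta=\beta^\star+\Delta$ with $L\|\Delta\|_S\le1$. In B.2 and B.3 we further restrict to $L_T\|\Delta\|_T\le1$.

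- **B.1** For each fixed $u$ with $\|u\|_S=1$, each $\nu\ge1$ and $n\ge H(\nu)$, with $\mathbb P_\beta$-probability at least $1-e^{-\nu}$,
$$u^\top\nabla^2\ell_n(\beta+\tau u)u\le1+\sqrt{H(\nu)/n}+L(\|\Delta\|_S+|\tau|)\quad\text{for all }|\tau|\le1/L .$$
- **B.2** Let $S_\Delta=-\langle\Delta,\nabla\ell(x,y,\beta^\star)\rangle$. Under the target law at $\beta^\star$,
$$\|\log(f_\beta/f_{\beta^\star})-S_\Delta\|_{L^2}+\|S_\Delta\|_{L^4}^2\le L_T\|\Delta\|_T^2 .$$
- **B.3** $\mathcal I_S(\beta)\succeq(1-L\|\Delta\|_S)\mathcal I_S$ and $\mathcal I_T(\beta)\preceq(1+L_T\|\Delta\|_T)\mathcal I_T$.

Condition B.1 is a one-sided, one-dimensional version of A.2. Condition B.3 serves only to compare $Q_\beta$ with $Q$. Relative to the lower bound of Ge et al., we add B.1 and the moment conditions in B.2. We drop convexity of the risk, invertibility of $\mathcal I_T$, and the global bound on third derivatives.

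Let $\mathcal B_\epsilon=\{\beta^\star+\Delta: L\|\Delta\|_S\le\epsilon,\ L_T\|\Delta\|_T\le\epsilon\}$.

**Theorem 3.2.** *Suppose Assumption B holds and*
$$n\ge C\max\{\epsilon^{-2}H(s+\log d),\ \epsilon^{-3}L^2(d+s),\ \epsilon^{-7}L_T^2Q\}.\tag{6}$$
*Then for every algorithm there is $\beta\in\mathcal B_\epsilon$ such that*
$$\mathbb P_\beta\Big(R_\beta(\hat f)\ge(1-C\epsilon)\frac{\max\{Q,Q_\beta\}}{2n}\Big)>\delta.\tag{7}$$
*If (6) holds with $\delta=1/2$, there is also $\beta\in\mathcal B_\epsilon$ such that*
$$\mathbb E_\beta R_\beta(\hat f)\ge(1-C\sqrt\epsilon)\,\frac{\mathrm{Tr}(\mathcal I_T(\beta)\mathcal I_S(\beta)^{-1})}{2n}.$$

In the standard scaling, (6) follows from $n\ge C_\epsilon(d+t+Q)$. Suppose that the hypotheses of Theorem 3.2 hold, and that those of (3) hold at every point of $\mathcal B_\epsilon$. Then
$$1-C\epsilon\ \le\ \inf_{\hat f}\sup_{\beta\in\mathcal B_\epsilon}\frac{\mathrm{Quantile}_{1-\delta}\big(R_\beta(\hat f)\big)}{Q_\beta/(2n)}\ \le\ 1+C\epsilon .$$
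MLE achieves the upper bound, although it uses neither $\mathbb P_T$ nor $\delta$.

## 4 Applications

We first verify the standard scaling for a general class of designs. We then treat the two nonlinear examples of Ge et al., where symmetry lowers the threshold further.

### 4.1 Generalized linear models

Let $\ell(x,y,\beta)=b(x^\top\beta)-yx^\top\beta$, where the cumulant function satisfies $b''\le1$ and $|b'''|\le1$ on $\mathbb R$. Gaussian linear regression and logistic regression are examples.

**Proposition 4.1.** *Suppose that, for all $u$, $\|x^\top u\|_{\psi_2}\le K_0\|u\|_S$ on the source and $\|x^\top u\|_{L^4}\le K_0\|u\|_T$ on the target. Then Assumptions A and B hold in the standard scaling, with constants depending only on $K_0$.*

No condition links the two covariate laws. In particular, their supports may be disjoint.

### 4.2 Logistic regression

Let $d\ge3$. Let $\mathbb P_S$ be uniform on the sphere of radius $\sqrt d$, and let $\mathbb P_T$ be its translate by a vector $v$ of norm $r$. Put
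$$\mathcal U=\{\beta: 1/2\le\|\beta\|\le2,\ |v^\top\beta|\le1\}.$$
Ge et al. consider the unit vectors orthogonal to $v$, all of which lie in $\mathcal U$.

**Theorem 4.2.** *For logistic regression, $Q_\beta\asymp d+(1+r^2)t$ on $\mathcal U$. If $n\ge C_\epsilon\big(d+(1+r^2)t\big)$, then (3) holds with probability at least $1-\delta$ at every $\beta^\star\in\mathcal U$. Moreover, every algorithm satisfies (7) at some $\beta\in\mathcal U$, with $Q$ computed at a unit vector orthogonal to $v$.*

**Remark (Threshold).** This threshold is optimal in $d$, $r$ and $\delta$. The constant prediction $1/2$ has excess risk at most $\log2$. Hence $Q/(2n)$ cannot be the minimax quantile when $n\le c(d+(1+r^2)t)$.

### 4.3 Phase retrieval

Keep the same covariates, and let $y=(x^\top\beta)^2+\xi$ with independent noise $\xi\sim\mathcal N(0,1)$. The loss is nonconvex, and its minimizers come in pairs $\pm\beta$.

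**Theorem 4.3.** *The conclusions of Theorem 4.2 hold for phase retrieval when*
$$n\ge C_\epsilon\big((d+t)\log^4(ed/\delta)+r^2t\big).$$

## 5 Covariate Shift below the Threshold

We now show that the term $d^2/(\kappa+t)$ in (4) is necessary. Fix $d\ge2$ and any nonzero spectrum $\lambda_1\ge\dots\ge\lambda_d\ge0$. Write $\beta=(\beta_1,w)\in\mathbb R\times\mathbb R^{d-1}$. Let $\phi:\mathbb R^{d-1}\to\mathbb R$ be smooth, with $\nabla\phi(0)=0$ and $\|\nabla^2\phi\|\le2$. The covariate equals $0$ on the source and $1$ on the target, and
$$y\mid x=0\ \sim\ \mathcal N\big((\beta_1+\phi(w),w),\,I\big),\qquad y\mid x=1\ \sim\ \mathcal N\big((\sqrt{\lambda_j}\,\beta_j)_{j\le d},\,I\big).\tag{8}$$
These models satisfy Assumptions A and B in the standard scaling whenever $\|\beta^\star\|\le1$ (Lemma C.1). Wherever $\nabla\phi(w)=0$, they have $\mathcal I_S(\beta)=I$ and $\mathcal I_T(\beta)=\mathrm{diag}(\lambda_j)$.

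### 5.1 Worst-case optimality of MLE

**Theorem 5.1.** *For each $n\ge d$ there is a model (8) with the following property. For every algorithm there is $\beta$, with $\|\beta\|\le\sqrt{d/n}$ and $\mathcal I_S(\beta)=I$, such that*
$$\mathbb P_\beta\big(R_\beta(\hat f)\ge c\min\{1,\lambda d^2/n^2\}\big)>2/3 .$$

Thus no algorithm can guarantee excess risk $O(Q/n)$ when $d+Q\ll n\ll d^2/(\kappa+t)$.

More precisely, consider all models and parameters that have a given spectrum and satisfy Assumption A in the standard scaling. Suppose $n\ge C(d+t)$ and $Q/n+\lambda d^2/n^2\le c$. Then the minimax $(1-\delta)$-quantile in the worst such model has order
$$\frac Qn+\frac{\lambda d^2}{n^2},$$
and MLE attains this order. The upper bound is (5). The two terms of the lower bound come from Theorem 3.2 with $\phi=0$ and from Theorem 5.1.

### 5.2 Suboptimality of MLE in a fixed model

The function $\phi$ in Theorem 5.1 depends on $n$, and its third derivative is not bounded uniformly in $n$. In a smoother model, MLE can still pay the second term while another estimator avoids it.

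**Proposition 5.2.** *Take $\phi(w)=\|w\|^2$ in (8), and compute $Q$ at the origin.*

*(a) For every $n$, $\mathbb P_0\big(R_0(\beta_{\sf MLE})\ge c\lambda d^2/n^2\big)>2/3$.*

*(b) Let $\tilde\beta=\beta_{\sf MLE}+\frac{d-1}{n}e_1$. If $n\ge\epsilon^{-4}(d+t)$ and $\|\beta\|\le\epsilon^2$, then $R_\beta(\tilde\beta)\le(1+C\epsilon)Q/(2n)$ with $\mathbb P_\beta$-probability at least $1-\delta$.*

## 6 Conclusion and Discussion

Above the threshold (4), the minimax $(1-\delta)$-quantile of the excess risk is $Q/(2n)$ up to a factor arbitrarily close to one, and MLE attains it. Below the threshold, MLE remains rate optimal in the worst case over our class, but not in every model.

We have not optimized the powers of $\epsilon$ in the thresholds or the logarithms in Theorem 4.3. We also still require $\mathcal I_S$ to be invertible. Exact minimax quantiles at singular points of a model remain to be found.

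## A Proofs for Section 3

### A.1 Proofs for Theorem 3.1

Let $z=-\mathcal I_S^{-1}\nabla\ell_n(\beta^\star)$ and $\hat\Delta=\beta_{\sf MLE}-\beta^\star$. Under A.3(ii) we replace the MLE by the equivalent nearby parameter, which is also a global minimizer and has the same risk. The proof rests on the following lemma.

**Lemma A.1.** *Assume A.1–A.3 and (2).*

*(a) With probability at least $1-(1-2\epsilon)\delta$, $\|z\|_T\le(1+C\epsilon)\sqrt{Q/n}$.*

*(b) With probability at least $1-2e^{-s}$, the MLE exists and*
$$\|\hat\Delta\|_J\le C\sqrt{(p+s)/n},\qquad\|\hat\Delta-z\|_S\le C\sqrt{\Gamma(p+s)}/n .$$

**Proof of Theorem 3.1.** Since $2e^{-s}\le2\epsilon\delta$, both events hold with probability at least $1-\delta$. On their intersection, $L\|\hat\Delta\|_J\le1$ by (2). Using $L^2(p+s)\le\Gamma$, we get
$$\|\hat\Delta\|_T+L\sqrt\lambda\|\hat\Delta\|_J^2\le\|z\|_T+\sqrt\lambda\|\hat\Delta-z\|_S+L\sqrt\lambda\|\hat\Delta\|_J^2\le e_n .$$
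The first claim now follows from A.4. Under the additional condition on $n$, (1) gives $e_n\le(1+C\epsilon)\sqrt{Q/n}$, and hence $L_Te_n\le C\epsilon$. This proves (3). ∎

**Proof of Lemma A.1.** Change coordinates so that $\mathcal I_S=I$. Then $\sqrt n\,z$ is a normalized sum of independent, centered, isotropic vectors. Lemma D.2 with $A=(\mathcal I_T/\lambda)^{1/2}$, together with (1), gives (a).

For (b), apply Lemma D.2 with $A=J^{1/2}$ and with $(1/8,e^{-s})$ in place of $(\epsilon,\delta)$. With Lemma D.1(ii), this gives
$$\|z\|_J\le\rho:=C\sqrt{(p+s)/n}$$
with probability at least $1-e^{-s}$. Intersect this event with the event of A.2 at $\nu=s$. By (2),
$$\eta:=\sqrt{H(s)/n}+2L\rho\le C\sqrt{\Gamma/n}\le1/4 .$$

Let $\Phi(\Delta)=\Delta-\nabla\ell_n(\beta^\star+\Delta)$, so that $\Phi(0)=z$. On the ball $\|\Delta\|_J\le2\rho$, the Jacobian of $\Phi$ has the form $J^{1/2}EJ^{1/2}$ with $\|E\|\le\eta$. Since $J\preceq I$,
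$$\|\Phi(\Delta)-\Phi(\Delta')\|_J\le\|\Phi(\Delta)-\Phi(\Delta')\|\le\eta\|\Delta-\Delta'\|_J .$$
So $\Phi$ maps this ball into itself and is a contraction. Its fixed point $\bar\Delta$ gives a stationary point of $\ell_n$ and satisfies $\|\bar\Delta-z\|\le2\eta\rho$.

By A.2, $\nabla^2\ell_n\succeq I/4$ on the larger ball $L\|\Delta\|_J\le1/2$. Thus $\beta^\star+\bar\Delta$ is a strict local minimizer, and it is the only stationary point in that ball. Either alternative in A.3 gives $\hat\Delta=\bar\Delta$. ∎

### A.2 Proofs for Theorem 3.2

We state two lemmas and prove them after the theorem. The first compares the error of an arbitrary estimator with a Gaussian vector. Call a Borel set $\mathcal K\subset\mathbb R^d$ *solid* if $w\in\mathcal K$ and $|w_j'|\le|w_j|$ for all $j$ imply $w'\in\mathcal K$.

**Lemma A.2.** *Suppose that, given data $\mathcal D$, the random vector $\theta\in\mathbb R^d$ has density proportional to $e^{-V}$, where $V=V_{\mathcal D}$ is twice continuously differentiable. Fix $a,h>0$. Let $E_j$ be the event that $\partial_j^2V(\theta+\tau e_j)>h$ for some $|\tau|\le2a$. Then for every function $\hat\theta$ of $\mathcal D$ and every solid $\mathcal K$,*
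$$\mathbb P(\theta-\hat\theta\in\mathcal K)\le\mathbb P(Z/\sqrt h\in\mathcal K)+\sum_{j=1}^d\mathbb P(E_j)+d\,\mathbb P(|Z_1|>a\sqrt h).$$

The second turns a conditional density into a parameter estimate without losing a constant factor.

**Lemma A.3.** *To each conditional density $\hat f$ one can assign a vector $\tilde\Delta$ such that, for every $\Delta$ covered by B.2,*
$$\sqrt{2e^{\epsilon}R_{\beta^\star+\Delta}(\hat f)}\ge\|\Delta-\tilde\Delta\|_T-L_T\|\Delta\|_T^2/\epsilon .$$

**Proof of Theorem 3.2.** We may assume that $\epsilon$ is below any given absolute constant, since otherwise the claims are trivial for large $C$.

*Step 1: the prior.* Choose a basis with $u_i^\top\mathcal I_Su_j=\mathbf 1_{i=j}$ and $u_i^\top\mathcal I_Tu_j=\lambda_j\mathbf 1_{i=j}$. Draw $\theta\sim\mathcal N(0,I/\epsilon)$, and set
$$\Delta=n^{-1/2}\sum_j\theta_ju_j,\qquad\beta=\beta^\star+\Delta .$$
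Let $\mathcal D$ consist of a sample from $\mathbb P_\beta$ and the random seed of the algorithm. The posterior has potential $V(\theta)=n\ell_n(\beta)+\epsilon\|\theta\|^2/2$. Define
$$\Theta=\Big\{\beta:\ \|\Delta\|_S^2\le\frac{6(d+s)}{n\epsilon},\ \ \|\Delta\|_T^2\le\frac{3\lambda(\kappa+s)}{n\epsilon}\Big\},\qquad\nu=s+\log d .$$
By Lemma D.1(ii), the first constraint fails with probability at most $e^{-\nu}$, and the second with probability at most $e^{-s}$.

By (6), the first constraint implies $L\|\Delta\|_S\le\epsilon/4$. By (1), the second implies $\|\Delta\|_T^2\le CQ\log(e/\epsilon)/(n\epsilon)$. Using (6) again, we obtain $\Theta\subset\mathcal B_\epsilon$ and
$$L_T\|\Delta\|_T^2/\epsilon\le\epsilon\sqrt{Q/n}\quad\text{on }\Theta.\tag{9}$$

*Step 2: Gaussian comparison.* Take $h=1+2\epsilon$ and $a=\sqrt{2\nu}$. We have
$$\partial_j^2V(\theta+\tau e_j)=u_j^\top\nabla^2\ell_n(\beta+\tau u_j/\sqrt n)u_j+\epsilon .$$
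By (6), $\sqrt{H(\nu)/n}\le\epsilon/2$ and $2aL/\sqrt n\le\epsilon/4$. Condition on $\theta$, and apply B.1 when the first constraint in $\Theta$ holds. This gives $\mathbb P(E_j)\le2e^{-\nu}$. Also $\mathbb P(|Z_1|>a\sqrt h)\le e^{-\nu}$. The error terms in Lemma A.2 therefore total at most $3de^{-\nu}=3e^{-s}$.

Let $\tilde\Delta$ be the vector assigned to $\hat f$ by Lemma A.3, and put
$$Y=\sqrt{hn}\,\|\Delta-\tilde\Delta\|_T\,\mathbf 1\{\beta\in\Theta\}.$$
Apply Lemma A.2 to the coordinates of $\sqrt n\,\tilde\Delta$ and the solid set $\{w:h\sum_j\lambda_jw_j^2\le x^2\}$. Since $\mathbb P(\beta\notin\Theta)\le2e^{-s}$,
$$\mathbb P(Y>x)\ge\mathbb P(G>x)-5e^{-s}\qquad\text{for all }x\ge0.\tag{10}$$
Lemma A.3 and (9) give
$$\sqrt{2e^\epsilon nR_\beta(\hat f)}\ \mathbf 1\{\beta\in\Theta\}\ge Y/\sqrt h-\epsilon\sqrt Q.\tag{11}$$

*Step 3: quantiles.* Take $x=\sqrt Q-8\epsilon\sqrt\lambda$. By (1), $x\ge(1-C\epsilon)\sqrt Q>0$. By (10) and Lemma D.1(iii),
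$$\mathbb P(Y>x)\ge(1+2\epsilon)\delta-5\epsilon\delta/e>\delta .$$
On this event $\beta\in\Theta$, and (11) gives $R_\beta(\hat f)\ge(1-C\epsilon)Q/(2n)$. So this inequality has $\mathbb P_\beta$-probability greater than $\delta$ for some $\beta\in\Theta$.

By B.3 and the Courant–Fischer formula, the $j$-th eigenvalue of $\mathcal I_T(\beta)\mathcal I_S(\beta)^{-1}$ is at most $(1+C\epsilon)\lambda_j$ on $\mathcal B_\epsilon$. Hence $Q_\beta\le(1+C\epsilon)Q$, and (7) follows.

*Step 4: expectations.* Let $\delta=1/2$, so that $5e^{-s}\le\epsilon$ and $Q\le2\mathbb EG^2$. Integrating (10) gives
$$\mathbb EY^2\ge\mathbb EG^2-\int_0^\infty2x\min\{\epsilon,\mathbb P(G>x)\}\,dx .$$
The integral is the expectation of $G^2$ over an event of probability $\epsilon$. It is therefore at most $(\epsilon\,\mathbb EG^4)^{1/2}\le\sqrt{3\epsilon}\,\mathbb EG^2$. Now use (11), Minkowski's inequality, the identity $\mathbb EG^2=\sum_j\lambda_j$, and the eigenvalue comparison of Step 3. ∎

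**Proof of Lemma A.2.** Let $X=\theta-\hat\theta$, and take $Z$ independent of $(\theta,\mathcal D)$. Let $\mathcal G_j$ be generated by $\mathcal D$, $(\theta_i)_{i\ne j}$ and $(Z_i)_{i\ne j}$. Put $\Psi(y)=\mathbb P(|Z_1|\le y\sqrt h)$. We claim that, for all $y\in[0,\infty]$,
$$\mathbb P(|X_j|\le y\mid\mathcal G_j)\le\Psi(y)+1-\Psi(a)+\mathbb P(E_j\mid\mathcal G_j).\tag{12}$$
This is trivial for $y=0$ and for $y\ge a$, so let $0<y<a$. Given $\mathcal G_j$, the variable $X_j$ has density proportional to $e^{-W}$, where $W(x)$ is the value of $V$ when $\theta_j$ is replaced by $\hat\theta_j+x$. The function $W$ is $\mathcal G_j$-measurable.

Suppose first that $W''>h$ somewhere on $[-a,a]$. Then $|X_j|\le a$ implies $E_j$, and (12) holds.

Otherwise $g(x)=\exp(hx^2/2-W(x))$ is convex on $[-a,a]$. Then $g(x)+g(-x)$ is even and convex, hence nondecreasing on $[0,a]$. Up to a constant factor, this function is the ratio of the densities of $|X_j|$ and $|Z_1|/\sqrt h$. Therefore
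$$\frac{\mathbb P(|X_j|\le y\mid\mathcal G_j)}{\Psi(y)}\le\frac{\mathbb P(|X_j|\le a\mid\mathcal G_j)}{\Psi(a)}\le\frac1{\Psi(a)} .$$
Since $\Psi(y)/\Psi(a)\le\Psi(y)+1-\Psi(a)$, (12) holds in this case too.

Now let $X^{(j)}=(X_1,\dots,X_j,Z_{j+1}/\sqrt h,\dots,Z_d/\sqrt h)$. The vectors $X^{(j)}$ and $X^{(j-1)}$ differ only in coordinate $j$, and their common coordinates are $\mathcal G_j$-measurable. Given these coordinates, the section of $\mathcal K$ is empty or an interval symmetric about zero. So (12) yields
$$\mathbb P(X^{(j)}\in\mathcal K)\le\mathbb P(X^{(j-1)}\in\mathcal K)+1-\Psi(a)+\mathbb P(E_j).$$
Summing over $j$ proves the lemma. ∎

**Proof of Lemma A.3.** All expectations are under the target law at $\beta^\star$. Put $g=\log(f_\beta/f_{\beta^\star})$ and $\hat g=\log(\hat f/f_{\beta^\star})$. Since $\mathbb Ee^g=\mathbb Ee^{\hat g}=1$, we have $R_\beta(\hat f)=\mathbb E\,\mathsf d(g,\hat g)$, where
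$$\mathsf d(u,v)=e^u(u-v)-e^u+e^v=\int_{u\wedge v}^{u\vee v}|w-v|\,e^w\,dw .$$
Let $\chi$ denote clipping to $[-\epsilon,\epsilon]$. Restricting the integral to this interval gives
$$\mathsf d(u,v)\ge e^{-\epsilon}(\chi(u)-\chi(v))^2/2 .$$
Thus $\sqrt{2e^\epsilon R_\beta(\hat f)}\ge\|\chi(g)-\chi(\hat g)\|_{L^2}$.

The map $\chi$ is $1$-Lipschitz and satisfies $|\chi(u)-u|\le u^2/\epsilon$. So B.2 gives $\|\chi(g)-S_\Delta\|_{L^2}\le L_T\|\Delta\|_T^2/\epsilon$. Define $\tilde\Delta$ as the vector of least norm for which $S_{\tilde\Delta}$ is the orthogonal projection of $\chi(\hat g)$ onto $\{S_u:u\in\mathbb R^d\}$. Then
$$\|S_\Delta-\chi(\hat g)\|_{L^2}\ge\|S_\Delta-S_{\tilde\Delta}\|_{L^2}=\|\Delta-\tilde\Delta\|_T .$$
The triangle inequality finishes the proof. ∎

## B Proofs for Section 4

### B.1 Proofs for Proposition 4.1

Take $\mathcal I_S=I$, and let constants depend on $K_0$. Since $b''\le1$, the residual $y-b'(x^\top\beta^\star)$ is sub-Gaussian given $x$, with variance proxy one. Its product with $x^\top u$ is therefore sub-exponential on the source, which is A.1.

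The Hessian is $\frac1n\sum_ib''(x_i^\top\beta)x_ix_i^\top$, and
$$|b''(x^\top(\beta^\star+\Delta))-b''(x^\top\beta^\star)|\le\min\{1,|x^\top\Delta|\}.$$
So Lemma D.3 gives the inequality in A.2 for all $\Delta\in\mathbb R^d$, with $H(\nu),N(\nu)\le C(d+\nu)$. The Hessian does not involve the responses, so B.1 follows as well. Convexity gives A.3(i).

Taylor's theorem gives $2R_{\beta^\star}(\beta^\star+\Delta)\le\|\Delta\|_T^2+K_0^3\|\Delta\|_T^3/3$, which implies A.4. The remainder in B.2 is at most $(x^\top\Delta)^2/2$ pointwise, and $\|S_\Delta\|_{L^4}\le C\|\Delta\|_T$. This proves B.2. Finally,
$$|u^\top(\mathcal I_T(\beta)-\mathcal I_T)u|\le\mathbb E_T\,|x^\top\Delta|(x^\top u)^2\le K_0^3\|\Delta\|_T\|u\|_T^2 .$$
The same argument applies on the source, which proves B.3. ∎

### B.2 Proofs for Theorem 4.2

The next two lemmas apply to both logistic regression and phase retrieval, at any $\beta^\star\in\mathcal U$. Put $D=d+s$, and define $z$ and $\hat\Delta$ as in Appendix A.1. In phase retrieval, uniqueness is meant up to sign, and we choose the sign closer to $\beta^\star$.

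**Lemma B.1.** *We have $\|u\|_S\asymp\|u\|$ and $\|u\|_T^2\asymp\|u\|^2+(v^\top u)^2$. In each domain, $\|x^\top u\|_{\psi_2}$ is at most a constant times the corresponding norm. Moreover, $Q\asymp d+(1+r^2)t$.*

**Lemma B.2.** *Suppose that, with probability at least $1-2e^{-s}$, the MLE is unique and $\|\hat\Delta-z\|^2\le\epsilon^3D/n$. Then $\|\hat\Delta-z\|_T\le C\epsilon\sqrt{Q/n}$ with probability at least $1-3e^{-s}$.*

**Proof of Theorem 4.2.** By Lemma B.1, Proposition 4.1 applies with an absolute constant $K_0$. Lemma A.1(b) gives $\|\hat\Delta-z\|\le CD/n$, so the hypothesis of Lemma B.2 holds when $n\ge CD/\epsilon^3$. Together with Lemma A.1(a), this gives
$$\|\hat\Delta\|_T\le(1+C\epsilon)\sqrt{Q/n}$$
outside an event of probability $(1-2\epsilon)\delta+3e^{-s}\le\delta$. The Taylor bound in Appendix B.1 gives $\sqrt{2R_{\beta^\star}(\beta_{\sf MLE})}\le\|\hat\Delta\|_T+C\|\hat\Delta\|_T^2$. Since $Q/n\le\epsilon^2$, (3) follows.

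For the lower bound, apply Theorem 3.2 at a unit vector orthogonal to $v$. By Lemma B.1, $\mathcal B_\epsilon\subset\mathcal U$ when $L$ and $L_T$ are large enough absolute constants. ∎

**Proof of Lemma B.1.** The source is the case $v=0$, so consider the target. We have $\mathbb E(x^\top u)^2=\|u\|^2+(v^\top u)^2$, and $\|x^\top u\|_{\psi_2}^2$ has the same order. Also $\|u\|_T^2=\mathbb E[\omega(x^\top\beta^\star)(x^\top u)^2]$, where $\omega=b''$ for logistic regression and $\omega(a)=4a^2$ for phase retrieval.

The variable $x^\top\beta^\star$ has bounded $\psi_2$-norm. Since $d\ge3$, its density is also bounded by an absolute constant. Cauchy–Schwarz gives the upper bound on $\|u\|_T$. For small $c$, the probability that $\omega(x^\top\beta^\star)\le c$ is as small as we wish. By Cauchy–Schwarz again, this event carries at most half of $\mathbb E(x^\top u)^2$, which gives the lower bound.

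It follows that $\lambda\asymp1+r^2$ and $\lambda\kappa\asymp d+r^2$. Now use (1). ∎

**Proof of Lemma B.2.** Let $O$ be an orthogonal matrix that fixes $\beta^\star$. Replacing each $x_i$ by $Ox_i$ preserves the law of the sample and the event in the hypothesis. It sends $\zeta=\hat\Delta-z$ to $O\zeta$. So, on that event, the component of $\zeta$ orthogonal to $\beta^\star$ has a uniformly distributed direction.

The component of $v$ along $\beta^\star$ has norm at most $2$. By concentration on the sphere, outside a further event of probability $e^{-s}$,
$$(v^\top\zeta)^2\le C\|\zeta\|^2\big(1+r^2\min\{1,s/d\}\big).$$
Since $\min\{1,s/d\}\le2s/D$ and $s\le t/\epsilon$, Lemma B.1 gives
$$\|\zeta\|_T^2\le C\epsilon^3(D+r^2s)/n\le C\epsilon^2Q/n.\qquad∎$$

### B.3 Proofs for Theorem 4.3

Write $a=x^\top\beta^\star$, $b=x^\top\Delta$ and $\mu=2ab+b^2$. When the true parameter is $\beta^\star$,
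$$\ell(x,y,\beta^\star+\Delta)-\ell(x,y,\beta^\star)=\mu^2/2-\xi\mu.\tag{13}$$
On the target, Lemma B.1 gives
$$\sqrt{2R_{\beta^\star}(\beta^\star+\Delta)}=\|\mu\|_{L^2}\le\|\Delta\|_T+C\|\Delta\|_T^2.\tag{14}$$

*Lower bound.* Here $S_\Delta=2\xi ab$, and the remainder in B.2 is $\xi b^2-\mu^2/2$. In each domain the Fisher information changes by $4\mathbb E[\mu xx^\top]$. So Assumptions B.2 and B.3 follow from Lemma B.1 and Hölder's inequality.

For Assumption B.1, note that under $\mathbb P_\beta$,
$$u^\top\nabla^2\ell_n(\beta+\tau u)u=\frac1n\sum_i\Big[\big(4(x_i^\top\beta)^2-2\xi_i\big)(x_i^\top u)^2+12\tau(x_i^\top\beta)(x_i^\top u)^3+6\tau^2(x_i^\top u)^4\Big].$$
Each coefficient of this polynomial in $\tau$ is an average of i.i.d. variables with bounded $\psi_{1/2}$-norm. Such an average lies within $C(\sqrt{\nu/n}+\nu^2/n)$ of its mean with probability at least $1-e^{-\nu}/3$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1). The constant coefficient has mean at most $1+C\|\Delta\|_S$, and the other two have bounded means. So Assumption B.1 holds with $H(\nu)=C\nu^2$. Theorem 3.2 now applies as in the logistic case.

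*Upper bound.* The score does not satisfy A.1 with a dimension-free constant, so we argue directly. Put $\Lambda=s+\log n$. The assumed sample size ensures $n\ge C\epsilon^{-3}D\Lambda^4$ and $Q/n\le\epsilon^2$.

Let $\hat{\mathcal I}=\frac4n\sum_ia_i^2x_ix_i^\top$. Given the covariates, $z$ is a centered Gaussian vector with covariance $\mathcal I_S^{-1}\hat{\mathcal I}\mathcal I_S^{-1}/n$. With probability at least $1-e^{-s}$, the conclusion of Lemma D.3(b) and the following statements all hold.

1. $\max_i(a_i^2+\xi_i^2)\le C\Lambda$.
2. $\|\hat{\mathcal I}-\mathcal I_S\|+\|\frac1n\sum_i\xi_ix_ix_i^\top\|\le C\Lambda\sqrt{D/n}$, and $\|\frac1n\sum_ix_ix_i^\top\|\le2$.
3. $\|z\|\le C\sqrt{D/n}$ and $\max_i|x_i^\top z|\le C\sqrt{\Lambda d/n}$.
4. $\frac1n\sum_i(x_i^\top u)^2(x_i^\top u')^2\ge c\|u\|^2\|u'\|^2$ for all $u,u'$.

Statement 1 is a union bound. For statement 2, truncate the weights at $C\Lambda$ and apply Lemma D.3(a). By Cauchy–Schwarz, truncation changes the means by at most $C/\sqrt n$. Statement 3 follows from the conditional Gaussian law of $z$.

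Statement 4 is a small-ball estimate, as in Lecué and Mendelson (2015). The slabs $\{|x^\top u|\le c\|u\|\}$, $u\neq0$, have probability at most $1/8$ and form a class of VC dimension $O(d)$. By the VC inequality, each contains at most $n/4$ sample points. So at least half of the points lie outside any two of them.

By (13) and statements 2 and 4,
$$\ell_n(\beta)-\ell_n(\beta^\star)\ge c\pi^2-C\Lambda\sqrt{D/n}\,\pi,\qquad\pi=\|\beta-\beta^\star\|\,\|\beta+\beta^\star\| .$$
Thus global minimizers exist. Up to sign, each lies within distance $C\Lambda\sqrt{D/n}$ of $\beta^\star$. This ball also contains $\beta^\star+z$.

The Hessian at $\beta^\star+\Delta$ is $\frac1n\sum_i\big(6(a_i+b_i)^2-2a_i^2-2\xi_i\big)x_ix_i^\top$. By statement 1,
$$(a_i+b_i)^2\ge a_i^2-\min\{a_i^2,2|a_ib_i|\}\ge a_i^2-C\Lambda\min\{1,|b_i|\}.$$
Statement 2 and Lemma D.3(b) now show that, on the ball,
$$\nabla^2\ell_n\succeq\mathcal I_S-C\Lambda^2\sqrt{D/n}\,I\succeq\mathcal I_S/2 .$$
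Hence the MLE is unique and $\|\hat\Delta-z\|\le C\|\nabla\ell_n(\beta^\star+z)\|$. With $b_i=x_i^\top z$, direct expansion gives
$$\nabla\ell_n(\beta^\star+z)=\big(\nabla^2\ell_n(\beta^\star)-\mathcal I_S\big)z+\frac1n\sum_i(6a_ib_i+2b_i^2)\,x_ix_i^\top z .$$
By statements 1–3, this vector has norm at most $C\Lambda D/n$. So Lemma B.2 applies.

It remains to bound $\|z\|_T$. Outside an event of probability $e^{-s}$ that depends only on the covariates, $\hat{\mathcal I}\preceq(1+\epsilon)\mathcal I_S$. Given such covariates, $n\|z\|_T^2$ is a weighted chi-square variable whose $j$-th weight is at most $(1+\epsilon)\lambda_j$. By Lemma D.1(iii) and Lemma B.2, $\|\hat\Delta\|_T\le(1+C\epsilon)\sqrt{Q/n}$ outside an event of probability $(1-2\epsilon)\delta+4e^{-s}\le\delta$. Now (14) gives (3). ∎

## C Proofs for Section 5

**Lemma C.1.** *Every model (8) satisfies Assumptions A and B in the standard scaling, with absolute constants, whenever $\|\beta^\star\|\le1$.*

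**Proof.** The map $\mu(\beta)=(\beta_1+\phi(w),w)$ is a bijection. Its Jacobian is $M_\beta=I+e_1(0,\nabla\phi(w))^\top$, with inverse $2I-M_\beta$. On any ball of absolute radius about the origin, these matrices are bounded and Lipschitz in $\beta$, with absolute constants. We have $\mathcal I_S(\beta)=M_\beta^\top M_\beta$.

The score is Gaussian, which gives A.1. The only stationary point of $\ell_n$ is the global minimizer $\mu^{-1}(\bar y)$, where $\bar y$ is the sample mean. This gives A.3(i). Moreover,
$$\nabla^2\ell_n(\beta)=\mathcal I_S(\beta)+(\mu_1(\beta)-\bar y_1)\,\mathrm{diag}\big(0,\nabla^2\phi(w)\big).$$
Under $\mathbb P_{\beta'}$, we have $|\bar y_1-\mu_1(\beta')|\le\sqrt{2\nu/n}$ with probability at least $1-e^{-\nu}$. This gives A.2 and B.1.

On the target, $2R_{\beta^\star}(\beta^\star+\Delta)=\|\Delta\|_T^2$ and $\log(f_\beta/f_{\beta^\star})=S_\Delta-\|\Delta\|_T^2/2$, with $S_\Delta$ Gaussian. This gives A.4 and B.2. Finally, B.3 holds because $\mathcal I_S(\beta)$ is Lipschitz and $\mathcal I_T(\beta)$ is constant. ∎

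### C.1 Proofs for Theorem 5.1

Put $k=d-1$ and $\rho^2=k/(4n)$. In the ball of radius $\rho$ in $\mathbb R^k$, take a maximal $\rho/16$-separated set that contains the origin. It covers the ball at scale $\rho/16$, so by comparison of volumes it has at least $16^k$ points. Keep $16^k$ of them, including the origin, and index them as $w_\omega$ with $\omega\in\{0,\dots,15\}^k$.

Let $\omega$ be uniform, and draw $n$ observations from $\mathcal N((0,w_\omega),I)$. Their mutual information with $\omega$ is at most $n\rho^2/2=k/8$. The digits of $\omega$ are independent, so some digit $\omega_j$ has mutual information at most $1/8$ with the sample. By Fano's inequality, every guess of $\omega_j$ is wrong with probability at least
$$1-\frac{1/8+\log2}{\log16}>\frac23 .$$

We now build a model in which prediction on the target reveals $\omega_j$. Fix a smooth $g:[0,\infty)\to[0,1]$ that equals one near zero and vanishes on $[1/2,\infty)$. Set
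$$\phi(w)=c_0\rho^2\sum_\omega\omega_j\,g\big(32^2\|w-w_\omega\|^2/\rho^2\big).$$
The summands have disjoint supports, so $\|\nabla^2\phi\|\le2$ for a small absolute constant $c_0$. The gradient vanishes at every $w_\omega$, and in particular at the origin.

Let $\beta^\omega=(-c_0\rho^2\omega_j,w_\omega)$. Then $\|\beta^\omega\|\le2\rho\le\sqrt{d/n}$ and $\mathcal I_S(\beta^\omega)=I$. The source law at $\beta^\omega$ is exactly $\mathcal N((0,w_\omega),I)$. On the target, $y_1$ has law $\mathcal N(-c_0\sqrt\lambda\rho^2\omega_j,1)$. These sixteen laws are at total variation distance at least $2\tau$ from one another, where $\tau=c\min\{1,\sqrt\lambda\rho^2\}$.

Given $\hat f$, guess the digit whose law is nearest to the first marginal of $\hat f(\cdot\mid1)$. If the guess is wrong, this marginal is at distance at least $\tau$ from the true one. Pinsker's inequality then gives $R_{\beta^\omega}(\hat f)\ge2\tau^2$. This has probability greater than $2/3$ on average over $\omega$, and hence for some $\omega$. ∎

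### C.2 Proofs for Proposition 5.2

Write $\bar y=\mu(\beta)+Z/\sqrt n$ and $Z=(Z_1,Z')$. Since $\beta_{\sf MLE}=\mu^{-1}(\bar y)$,
$$\sqrt n(\beta_{\sf MLE}-\beta)=Z-\big(2\langle w,Z'\rangle+\|Z'\|^2/\sqrt n\big)e_1 .$$

(a) Let $\beta=0$ and $X=\|Z'\|^2/\sqrt n$. Chernoff's bound gives
$$\mathbb P\big(\|Z'\|^2\le(d-1)/50\big)\le\sqrt{e/50}<0.24 .$$
Since $Z_1$ is independent of $X$,
$$\mathbb P(|Z_1-X|\le X/10)\le\sup_{x>0}\frac{0.2x}{\sqrt{2\pi}}e^{-(0.9x)^2/2}<0.06 .$$
Outside these two events, $|(\beta_{\sf MLE})_1|\ge(d-1)/(500n)$. The claim follows from $2R_0(\beta_{\sf MLE})\ge\lambda(\beta_{\sf MLE})_1^2$.

(b) We have $\sqrt n(\tilde\beta-\beta)=Z-\zeta e_1$, where $\zeta=2\langle w,Z'\rangle+(\|Z'\|^2-d+1)/\sqrt n$. By Gaussian and chi-square tail bounds, with probability at least $1-e^{-s}$,
$$|\zeta|\le C\big(\epsilon^2\sqrt s+\sqrt{s(d+s)/n}\big)\le C\epsilon\sqrt t .$$
Since $\sqrt{2nR_\beta(\tilde\beta)}\le G+\sqrt\lambda|\zeta|$, the claim follows from Lemma D.1(iii). ∎

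## D Auxiliaries

### D.1 Gaussian quantiles

**Lemma D.1.** *(i) Let $F$ be $1$-Lipschitz, with $\mathbb P(F(Z)>x)=\delta\le1/2$. Then*
$$\mathbb P(F(Z)>x+a)\le\delta e^{-(a+a^2)/4}\ \ (a\ge0),\qquad\mathbb P(F(Z)>x-a)\ge\delta e^{a/4}\ \ (0\le a\le1).$$

*(ii) If $\|A\|\le1$ and $\nu>0$, then $\mathbb P\big(\|AZ\|^2>3(\mathrm{Tr}(A^\top A)+\nu)\big)\le e^{-\nu}$.*

*(iii) The bounds (1) hold, and*
$$\mathbb P(G>\sqrt Q+16\epsilon\sqrt\lambda)\le(1-2\epsilon)\delta,\qquad\mathbb P(G>\sqrt Q-8\epsilon\sqrt\lambda)\ge(1+2\epsilon)\delta .$$

**Proof.** (i) Choose $y\ge0$ with $\mathbb P(Z_1>y)=\delta$. By the Gaussian isoperimetric inequality (Borell, 1975), the first probability is at most $\mathbb P(Z_1>y+a)$ and the second is at least $\mathbb P(Z_1>y-a)$. The normal hazard rate at $u$ is at least $\max\{u,1/2\}$ for $u\ge0$, and at least $1/4$ for $u\ge-1$. Integrating it gives both claims.

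(ii) By Gaussian concentration, $\|AZ\|\le\sqrt{\mathrm{Tr}(A^\top A)}+\sqrt{2\nu}$ with probability at least $1-e^{-\nu}$. Apply Cauchy–Schwarz.

(iii) The upper bound in (1) follows from (ii). Since $G^2\ge\lambda Z_1^2$, we have $Q\ge c\lambda t$. Also $\mathbb Ee^{-uG^2}\le(1+2u\lambda\kappa)^{-1/2}$ for $u>0$. Taking $u=20/(\lambda\kappa)$ gives $\mathbb P(G^2\le\lambda\kappa/20)\le e/\sqrt{41}<1/2$, so $Q\ge\lambda\kappa/20$. The last two claims follow from (i) applied to $G/\sqrt\lambda$. ∎

### D.2 A dimension-free comparison of quantiles

The proof of the next lemma uses Lindeberg's replacement method. The test function is chosen so that each replacement has a small *relative* error.

**Lemma D.2.** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. centered vectors with identity covariance. Suppose $\|\langle u,\xi\rangle\|_{\psi_1}\le K\|u\|$ for all $u$, with $K\ge2$. Let $0<\|A\|\le1$, let $m=\mathrm{Tr}(A^\top A)+t$, and let $q$ be the $(1-\delta)$-quantile of $\|AZ\|^2$. If $n\ge C\epsilon^{-11}(K\log K)^2t$, then $W=n^{-1/2}\sum_i\xi_i$ satisfies*
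$$\mathbb P(\|AW\|^2>q+C\epsilon m)\le(1-2\epsilon)\delta .$$

**Proof.** The function $F(w)=(m+\|Aw\|^2)^{1/2}$ is $1$-Lipschitz. Set
$$x_0=\sqrt{m+q},\quad a=40\epsilon\sqrt m,\quad\gamma=s/\epsilon,\quad\theta=\gamma/\sqrt m,\quad\sigma^2=(\theta^2+\gamma)/n .$$
By Lemma D.1(ii), $x_0\le2\sqrt m$. Since $m\ge t$,
$$n\sigma^2\le2t\epsilon^{-2}\log^2(e/\epsilon),\qquad(K\log K)\sigma\le c\,\epsilon^{9/2}\log(e/\epsilon),\tag{15}$$
where $c$ can be made arbitrarily small.

Let $\mathrm{sg}(x)=1/(1+e^{-x})$. Its first three derivatives are bounded in absolute value by $\mathrm{sg}$ itself, and $\mathrm{sg}(x+y)\le e^{|y|}\mathrm{sg}(x)$. Our test function is
$$\varphi(w)=\mathrm{sg}\big(\theta(F(w)-x_0-2a)\big).$$

*Step 1: derivatives.* Fix $w$. Put $v=\xi/\sqrt n$ and $g(\tau)=\theta F(w+\tau v)$, and define
$$U_1=|g'(0)|,\quad B=\gamma\|Av\|^2/m,\quad U=U_1+\min\{\theta\|Av\|,B\},\quad V=U_1^2+B .$$
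The function $g^2$ is quadratic, so $(g')^2+gg''=\theta^2\|Av\|^2$ and $3g'g''+gg'''=0$. Also $g\ge\gamma\ge1$ and $|g'|\le\theta\|Av\|$. Hence, on $[0,1]$,
$$0\le g''\le B,\qquad|g'|\le U,\qquad|g'''|\le3UB .$$
By the chain rule and the inequality $U^2\le2U_1^2+2UB$,
$$\Big|\frac{d^3}{d\tau^3}\varphi(w+\tau v)\Big|\le\varphi(w)\,e^U\,U(U^2+6B)\le6\varphi(w)\,Ue^{2U}V.\tag{16}$$

*Step 2: moments.* Let $Z$ be independent of $\xi$. For $k\ge2$, conditioning first on $\xi$ and then on $Z$ gives
$$c\sqrt k\,\big\|\|A\xi\|\big\|_{L^k}\le\|\langle Z,A\xi\rangle\|_{L^k}\le CKk\,\big\|\|A^\top Z\|\big\|_{L^k}\le CKk(\sqrt m+\sqrt k).$$
So $\|A\xi\|\le CK(\sqrt{mk}+k)$ with probability at least $1-e^{-k}$. On this event, $B\le CK^2\gamma k/n$ if $k\le m$, and $\theta\|Av\|\le CK\theta k/\sqrt n$ if $k>m$. Also $\|U_1\|_{\psi_1}\le K\theta/\sqrt n$. Since $K\sigma\le1$, we obtain
$$\|U\|_{\psi_1}\le CK\sigma,\qquad\mathbb EV\le\sigma^2,\qquad\|V\|_{L^2}\le CK^2\sigma^2 .$$

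Now take $k=2+2\log K$. Interpolation gives
$$\|V\|_{L^{k/(k-1)}}\le\|V\|_{L^1}^{1-2/k}\|V\|_{L^2}^{2/k}\le C\sigma^2 .$$
By (15), $kK\sigma$ is small, so $\|Ue^{2U}\|_{L^k}\le\|U\|_{L^{2k}}\|e^{2U}\|_{L^{2k}}\le CkK\sigma$. Hölder's inequality yields
$$\mathbb E[Ue^{2U}V]\le C(K\log K)\sigma^3.\tag{17}$$

*Step 3: replacement.* A standard Gaussian vector satisfies the hypotheses on $\xi$ and has the same first two moments. By Taylor's theorem, (16) and (17),
$$\big|\mathbb E\varphi(w+\xi/\sqrt n)-\mathbb E\varphi(w+Z/\sqrt n)\big|\le C(K\log K)\sigma^3\varphi(w).$$
Moreover, $\mathbb E\varphi(w+Z/\sqrt n)\ge\varphi(w)\,\mathbb Ee^{-U}\ge\varphi(w)/2$, where $U$ is now formed from $Z$. So replacing a Gaussian summand by $\xi_i$ multiplies the expectation of $\varphi$ by at most $1+C(K\log K)\sigma^3$. After $n$ replacements, (15) gives
$$\mathbb E\varphi(W)\le\exp\big(C(K\log K)n\sigma^3\big)\,\mathbb E\varphi(Z)\le e^{\epsilon^2t}\,\mathbb E\varphi(Z).$$

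*Step 4: conclusion.* We have $\theta a=40s$. Hence
$$\frac{\mathbf 1\{F>x_0+3a\}}{1+e^{-40s}}\le\varphi\le\mathbf 1\{F>x_0+a\}+e^{-40s}.$$
Note that $\epsilon^2t\le\min\{a^2/4,s\}$ and $a/4\ge10\epsilon$. By Lemma D.1(i),
$$\begin{aligned}\mathbb P(F(W)>x_0+3a)&\le(1+e^{-40s})\,e^{\epsilon^2t}\big(\delta e^{-(a+a^2)/4}+e^{-40s}\big)\\&\le(1+\epsilon/2)(e^{-10\epsilon}+\epsilon/2)\,\delta\le(1-2\epsilon)\delta .\end{aligned}$$
Finally, $(x_0+3a)^2-m\le q+C\epsilon m$. ∎

### D.3 Concentration for Hessians

**Lemma D.3.** *Let $x_i$ be i.i.d. with $\|x_i^\top u\|_{\psi_2}\le K_0\|u\|$. Let $\nu\ge1$ and $n\ge k_0:=\lceil d+\nu\rceil$. Each of the following holds with probability at least $1-e^{-\nu}$, with $C$ depending only on $K_0$.*

*(a) If the pairs $(x_i,\omega_i)$ are i.i.d. and $|\omega_i|\le1$, then*
$$\Big\|\frac1n\sum_i\omega_ix_ix_i^\top-\mathbb E\,\omega_1x_1x_1^\top\Big\|\le C\sqrt{k_0/n}.$$

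*(b) For all $\Delta\in\mathbb R^d$ simultaneously,*
$$\Big\|\frac1n\sum_i\min\{1,|x_i^\top\Delta|\}\,x_ix_i^\top\Big\|\le C\big(\|\Delta\|+\sqrt{k_0/n}\big).$$

**Proof.** Part (a) is Bernstein's inequality on a $1/4$-net of the sphere (Vershynin, 2018, Section 4.6).

For (b), fix a unit vector $u$ and a set $I$ of $k$ indices. Chernoff's bound gives
$$\mathbb P\Big(\sum_{i\in I}(x_i^\top u)^2>K_0^2(k\log2+y)\Big)\le e^{-y}.$$
Choose $y=\nu+d\log9+2k\log(en/k)$, and take a union bound over the net, over $I$ and over $k$. With probability at least $1-e^{-\nu}$,
$$\Big\|\sum_{i\in I}x_ix_i^\top\Big\|\le Ck\log(en/k)\qquad\text{whenever }k_0\le k\le n\text{ and }|I|\le k.\tag{18}$$

Fix $\Delta$, and order the indices by decreasing $|x_i^\top\Delta|$. By (18), the $k$-th largest value is at most $C\|\Delta\|\sqrt{\log(en/k)}$ for $k\ge k_0$. The first $k_0$ indices contribute at most $C(k_0/n)\log(en/k_0)\le C\sqrt{k_0/n}$ to the norm. For $k=2^jk_0<n$, the indices with ranks in $(k,2k]$ contribute at most $C\|\Delta\|(k/n)\log^{3/2}(en/k)$. The sum of these terms over $j$ is at most $C\|\Delta\|$. ∎
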